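\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}

\DeclareMathOperator{\Liq}{Liq}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\sC}{\mathcal C}
\newcommand{\sE}{\mathcal E}
\newcommand{\sL}{\mathcal L}
\newcommand{\sO}{\mathcal O}
\newcommand{\sU}{\mathcal U}
\newcommand{\tS}{\tilde S}
\newcommand{\uS}{\underline S}
\newcommand{\oS}{\overline S}
\newcommand{\ux}{\underline x}
\newcommand{\ox}{\overline x}
\newcommand{\upi}{\underline\pi}
\newcommand{\opi}{\overline\pi}
\newcommand{\uld}{\underline\lambda}
\newcommand{\old}{\overline\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\hvp}{\hat\varphi}
\newcommand{\hx}{\hat x}
\newcommand{\hc}{\hat c}
\newcommand{\hV}{\hat V}
\newcommand{\tot}{\tfrac12}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
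\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Shadow prices and well-posedness: a short proof]
{A short proof of well-posedness and existence of shadow prices for
optimal investment and consumption with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorems of Choi, S\^irbu and
\v Zitkovi\'c on the Davis--Norman problem, with one geometric Brownian
stock of positive drift, proportional transaction costs, and power or
logarithmic utility. These theorems determine when the value is finite.
In that case, for every strictly solvent endowment, they produce a
shadow price and an optimal strategy from a free-boundary problem for a
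singular first-order ODE. In suitable coordinates, we cap the elasticity
of the unknown function at one. The capped equation has a bounded and
monotone right-hand side, so existence, uniqueness and continuous
dependence hold across the singularity. The sign of one affine function
then shows that the cap does not alter the solutions we need. A single
construction covers all risk aversions and all positive Merton
proportions, and its solution is infinitely differentiable.
\end{abstract}

\maketitle

\section{Introduction}

In Merton's problem \cite{Mer69}, an investor with constant relative
risk aversion keeps a fixed proportion of wealth in the stock. Under
proportional transaction costs this policy is not affordable, and the
investor lets the proportion move freely in an interval. Finding that
interval is a free-boundary problem. It is delicate for two reasons. The
equation degenerates at the portfolio that holds no cash, and the value
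can be finite even when its frictionless counterpart is not.

\subsection{Existing work}
The form of the optimal policy was proposed by Magill and Constantinides
\cite{MC76} and established, under various hypotheses, by Davis and
Norman \cite{DN90} and by Shreve and Soner \cite{SS94}. Shadow prices
were constructed by Kallsen and Muhle-Karbe \cite{KM10} for logarithmic
utility, and by Herczegh and Prokaj \cite{HP15} for power utility.

Choi, S\^irbu and \v Zitkovi\'c \cite{CSZ13} treated all parameters with
positive drift. They characterized well-posedness and showed that it
implies the existence of a shadow price. Their proof studies a rational
vector field in several regimes, determined by the relative position of
two conics. It uses a containment curve, a separate construction of the
solution that leaves the singular point, and an asymptotic analysis at
infinity. The details for risk aversion at least one are deferred to a
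dissertation.

The closest work to ours is that of Hobson, Tse and Zhu \cite{HTZ19} and
of Herdegen, Hobson and Tse \cite{HHT24}. The first paper finds
coordinates in which the free boundaries lie on a parabola. It gives an
algebraic form of the well-posedness threshold and proves that the cost
depends monotonically on the shooting parameter. Its analysis is divided
into ten cases, some with negative drift, and leaves aside borderline
ones such as logarithmic utility. The second paper identifies the
independent variable as the proportion of wealth in the stock at the
shadow price. It simplifies the analysis, includes borderline portfolios,
and extends the results to recursive preferences. Both papers work with
the singular equation itself. More recently, Jeon, Kim and Oh
\cite{JKO26} studied two costly stocks. Their finiteness criterion
involves an implicitly defined growth rate, and their shadow-price
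theorem assumes that no account approaches zero.

\subsection{Our contributions}
We reprove both main theorems of \cite{CSZ13}, in the same generality:
one stock, $\mu>0$, any utility exponent $p<1$, and a strictly solvent
endowment. We obtain the same free-boundary problem, threshold, shadow
price and strategy. Negative drift and recursive preferences are not
considered.

\medskip
\noindent\textit{What is new.} We do not solve the singular equation
directly. Our unknown is a rate of return $r$, viewed as a function of
the proportion $\pi$, and we replace the elasticity $\pi r'/r$ prescribed
by the equation with its minimum with $1$. The resulting flow is globally
defined and is a contraction in $\log r$. A short computation along rays
through the origin shows that the relevant trajectories solve the
original equation (Lemma \ref{lem:cap}). To our knowledge, this
truncation and its removal are new. They have three consequences.
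\begin{enumerate}[leftmargin=2em]
\item Solutions reach the singular point, leave it, and depend
continuously on their initial value, with no local argument there.
\item The construction does not distinguish between the signs of $p$, or
between leveraged and unleveraged investors.
\item The well-posedness threshold is the cost attached to a constant
solution, and it is reached by continuity.
\end{enumerate}
The cap also supplies the bound needed to prove smoothness. We get
$C^\infty$ regularity where \cite{CSZ13} proves $C^2$.

\medskip
\noindent\textit{What is borrowed.} For $p\neq0$, our equation is that
of \cite{HTZ19,HHT24} after an affine change of the unknown. Shooting
from the parabola and comparing trajectories are taken from there. The
rate $r$ is analogous to the equivalent safe rate of \cite{GGMS14}. The
verification follows the shadow-price scheme of \cite{KM10,CSZ13}. The
use of l'H\^opital's rule at the singular point, and the proof of
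ill-posedness by comparison of costs, come from \cite{CSZ13}. We use no
result of these papers. Besides standard calculus and It\^o calculus, we
need only Carath\'eodory's existence theorem and the solvability of
reflected SDEs with Lipschitz coefficients.

\subsection{The organization of the paper}
Section \ref{sec:problem} states the problem and the theorems. Section
\ref{sec:coord} rewrites the free-boundary problem in portfolio
coordinates. Section \ref{sec:verify} derives the shadow price and the
optimal strategy from a solution. Section \ref{sec:ideas} outlines the
existence proof, and Section \ref{sec:exist} carries it out.

\section{The problem and the main results}\label{sec:problem}

\subsection{The market and admissible strategies}
Let $B$ be a Brownian motion with its augmented filtration. The bond pays
no interest, and the stock price satisfies
$dS_t=S_t(\mu\,dt+\sigma\,dB_t)$, with $S_0,\mu,\sigma>0$. Shares are sold
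at $\uS=(1-\uld)S$ and bought at $\oS=(1+\old)S$, where $\uld\in(0,1)$ and
$\old>0$. We call
\[
\Lambda=\log\frac{1+\old}{1-\uld}
\]
the \textbf{spread}. The liquidation value of $\vp^0$ bonds and $\vp$
shares at time $t$ is
$\Liq_t(\vp^0,\vp)=\vp^0+\vp^+\uS_t-\vp^-\oS_t$. The endowment
$(\eta_B,\eta_S)$ is always \textbf{strictly solvent}:
$\Liq_0(\eta_B,\eta_S)>0$.

A strategy is a triple $(\vp^0,\vp,c)$ of optional processes. The holdings
$\vp^0,\vp$ are right-continuous and of finite variation, with
$(\vp^0_{0-},\vp_{0-})=(\eta_B,\eta_S)$. The consumption rate $c$ is
nonnegative and locally integrable. Write
$\vp=\eta_S+\vp^\uparrow-\vp^\downarrow$ for the Hahn--Jordan
decomposition. The strategy is \textbf{admissible} if, for all $t$,
\begin{equation}\label{eq:adm}
\vp^0_t=\eta_B-\int_{[0,t]}\oS\,d\vp^\uparrow
+\int_{[0,t]}\uS\,d\vp^\downarrow-\int_0^t c_v\,dv
\quad\text{and}\quad \Liq_t(\vp^0_t,\vp_t)\ge0 .
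\end{equation}
Let $\sC$ be the set of consumption rates of admissible strategies.

\subsection{Utility functions}
Fix $p<1$ and $\delta>0$. Let $U(c)=c^p/p$ for $p\ne0$ and $U(c)=\log c$
for $p=0$, with $U(0)=U(0+)$. The value of the problem is
\[
u=\sup_{c\in\sC}\sU(c),\qquad
\sU(c)=\EE\int_0^\infty e^{-\delta t}U(c_t)\,dt,
\]
where $\sU(c)=-\infty$ if the negative part is not integrable. Throughout,
\[
R=1-p,\quad q=\frac pR,\quad \pi_M=\frac{\mu}{R\sigma^2},\quad
\rho(\pi)=\mu\pi-\tot R\sigma^2\pi^2,\quad
\kappa(r)=\frac{\delta-pr}{R}.
\]
Thus $1+q=1/R$, and $\rho$ is maximal at the Merton proportion $\pi_M$.

\subsection{Consistent prices and shadow prices}
A \textbf{consistent price} is an It\^o process $\tS$ with
$\uS\le\tS\le\oS$. Let $\sC(\tS)$ be the set of progressively measurable
$c\ge0$ for which some $\tS$-integrable $\vp$ satisfies
\begin{equation}\label{eq:V}
V_t:=\eta_B+\eta_S\tS_0+\int_0^t\vp\,d\tS-\int_0^tc_v\,dv\ge0,
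\qquad t\ge0 .
\end{equation}
For an admissible strategy, \eqref{eq:adm} and integration by parts give
$V\ge\vp^0+\vp\tS\ge0$. Hence $\sC\subseteq\sC(\tS)$. We call $\tS$ a
\textbf{shadow price} if $u=\sup_{c\in\sC(\tS)}\sU(c)$.

\subsection{The main results}
For $0<p<1$, set
\[
G=\sqrt{2\delta R\sigma^2/p},\qquad A=\delta/p+\tot R\sigma^2 .
\]
Then $G\le A$. Moreover, $\mu<G$ is equivalent to $\rho(\pi_M)<\delta/p$,
and $\mu<A$ is equivalent to $\rho(1)<\delta/p$. If $G\le\mu<A$, let
$\pi_-\le\pi_+$ be the roots of $\rho=\delta/p$, and put
\begin{equation}\label{eq:C}
C=\int_{\pi_-}^{\pi_+}
\frac{\rho(\pi)-\delta/p}
{\pi(1-\pi)\big(\tot\sigma^2\pi(1-\pi)-\rho(\pi)+\delta/p\big)}\,d\pi .
\end{equation}
The denominator is positive by Lemma \ref{lem:field}. Proposition
\ref{pro:C} shows that $C$ is the constant of \cite{CSZ13}.

\begin{theorem}\label{thm:wp}
Let $\mu,\sigma,\delta>0$, $p<1$, $\uld\in(0,1)$ and $\old>0$. The
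following are equivalent.
\begin{enumerate}[leftmargin=2em]
\item $-\infty<u<\infty$ for every strictly solvent endowment.
\item One of these conditions holds:
\begin{itemize}
\item[-] $p\le0$;
\item[-] $0<p<1$ and $\mu<G$;
\item[-] $0<p<1$, $G\le\mu<A$ and $\Lambda>C$.
\end{itemize}
\end{enumerate}
If \textup{(2)} fails, then $u=\infty$ for every strictly solvent
endowment.
\end{theorem}

The second theorem uses the coefficients
\begin{gather*}
\alpha_q(\Sigma,\theta)=\theta\sigma-\mu
-\Sigma\big(\tot\Sigma+\sigma-(1+q)\theta\big),\qquad
\beta(\theta)=(1+q)\big(\delta-\tot q\theta^2\big),\\
\gamma(\theta)=\sgn(p)\ \text{ if }p\ne0,\qquad
\gamma(\theta)=\tot\theta^2\ \text{ if }p=0 .
\end{gather*}
With a function $g$ on $[\ux,\ox]$ we associate
\[
(\Pi,K,h)=\begin{cases}
\big(x/(qg),\ 1/|g|,\ qg\,(g'+1)-(q+1)xg'\big),&p\ne0,\\
\big(x,\ \delta,\ (1-x)g'+1\big),&p=0,
\end{cases}
\]
as well as
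\[
f(x)=\log(1-\uld)+\int_x^{\ox}\frac{g'(v)}{v}\,dv,\quad
\xi=\eta_B+\eta_SS_0e^{f},\quad
\zeta=\eta_SS_0e^{f}-\Pi\xi .
\]

\begin{theorem}\label{thm:main}
Assume condition \textup{(2)} of Theorem \ref{thm:wp}.
\begin{enumerate}[leftmargin=2em]
\item There are $0<\ux<\ox$ and $g\in C^\infty[\ux,\ox]$ with the
following properties.
\begin{enumerate}
\item On $(\ux,\ox)$ we have $g'>0$ and
\begin{equation}\label{eq:HJB}
\inf_{\Sigma,\theta\in\R}\Big(\tot\Sigma^2\frac{x}{g'(x)}
-\alpha_q(\Sigma,\theta)x-\beta(\theta)g(x)+\gamma(\theta)\Big)=0 .
\end{equation}
The minimizers $\hat\Sigma,\hat\theta$ and the function
$\hat\Gamma=-x\hat\Sigma/g'$ extend smoothly to $[\ux,\ox]$.
\item We have $\int_{\ux}^{\ox}g'(x)/x\,dx=\Lambda$ and $g'(\ox)=0$. Also
$g'(\ux)=0$, unless $\Pi(\ux)=1$. This exception requires $\pi_M>1$ and,
for given $\mu,\sigma,p,\delta$, occurs for at most one value of
$\Lambda$.
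\item The function $h$ has no zeros in $[\ux,\ox]$.
\end{enumerate}
\item Given a strictly solvent endowment, let $\hx=\ox$ if $\zeta>0$ on
$[\ux,\ox]$, let $\hx=\ux$ if $\zeta<0$ on $[\ux,\ox]$, and let $\hx$ be a
zero of $\zeta$ otherwise. Let $X$ be the unique solution of the SDE
\begin{equation}\label{eq:SDE}
dX=\big(X\beta(\hat\theta(X))-q\hat\theta(X)\hat\Gamma(X)\big)\,dt
+\hat\Gamma(X)\,dB+d\Phi,\qquad X_0=\hx,
\end{equation}
reflected in $[\ux,\ox]$. Here $\Phi$ is continuous and of finite
variation, increases only when $X=\ux$, and decreases only when $X=\ox$.
Then $\tS=Se^{f(X)}$ is a shadow price.
\item For the same endowment, the value is
\begin{equation}\label{eq:value}
u=\begin{cases}
\frac1p\,\xi(\hx)^p\,|g(\hx)|^{1-p},&p\ne0,\\[2pt]
\frac1\delta\big(-1+\log(\delta\xi(\hx))+g(\hx)\big),&p=0 .
\end{cases}
\end{equation}
With
$\hV=\xi(\hx)\,\sE\big(\int_0^\cdot\Pi(X)\,d\tS/\tS-\int_0^\cdot K(X)\,dt\big)$,
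an optimal strategy is
\begin{equation}\label{eq:opt}
\hvp^0=(1-\Pi(X))\hV,\qquad \hvp=\Pi(X)\hV/\tS,\qquad \hc=K(X)\hV .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
These are Theorems 2.6 and 2.8 of \cite{CSZ13}, in the numbering of the
arXiv version. The exception in (1b) is the one recorded there in Remark
2.9: the left endpoint is the singular point of the equation. Parts (2)
and (3) hold in that case too.
\end{remark}

\section{The free-boundary problem in portfolio coordinates}
\label{sec:coord}

In the next definition, $\pi$ stands for the proportion of wealth in the
stock, both valued at the shadow price. The number $\kappa(r)$ is
consumption per unit of wealth, and $s$ is the rate at which
$\log(\tS/S)$ falls as $\pi$ grows.

\begin{definition}\label{def:arc}
An \textbf{arc} is a pair $r,s\in C^\infty[\upi,\opi]$, with
$0<\upi<\opi$, such that, with $J=1+\pi(1-\pi)s$,
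\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $r'=\pi\kappa(r)s$ and
$(\rho-r)J=\tot\sigma^2\pi^2(1-\pi)^2s$;
\item $r>0$, $\kappa(r)>0$, $J>0$ and $\pi r'\le r$;
\item $s>0$ on $(\upi,\opi)$, $s(\opi)=0$, and $s(\upi)=0$ unless
$\upi=1<\pi_M$.
\end{enumerate}
The \textbf{spread} of the arc is $\int_{\upi}^{\opi}s\,d\pi$.
\end{definition}

\begin{proposition}\label{pro:g}
Given an arc with spread $\Lambda$, the formulas
\[
(x,g)=\Big(\frac{|q|\pi}{\kappa(r)},\ \frac{\sgn(p)}{\kappa(r)}\Big)
\ \text{ if }p\ne0,\qquad
(x,g)=\Big(\pi,\ \frac r\delta\Big)\ \text{ if }p=0,
\]
define a smooth function $g(x)$ on an interval $[\ux,\ox]$. It satisfies
\textup{(1a)} and \textup{(1c)} of Theorem \ref{thm:main}, and the
equalities of \textup{(1b)}, except that $g'(\ux)=0$ may fail if
$\upi=1<\pi_M$. Moreover, $\Pi=\pi$, $K=\kappa(r)$, $df/d\pi=-s$, and
\begin{equation}\label{eq:FOC}
\hat\theta=\Pi(\hat\Sigma+R\sigma),\qquad
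\hat\Gamma=x\big(\sigma+\hat\Sigma-(1+q)\hat\theta\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $I=1+q\pi^2s$. It is positive for $p\ge0$. It is also positive for
$p<0$, because then (A1) and (A2) give
$|q|\pi^2s\le|q|r/\kappa(r)=|p|r/(\delta+|p|r)<1$. Since
$d\kappa(r)/d\pi=-q\pi s\,\kappa(r)$, we have, for every $p$,
\[
\frac{dx}{d\pi}=\frac{xI}{\pi}>0,\qquad \frac{dg}{d\pi}=xs .
\]
So $g$ is a smooth function of $x$, with
\[
g'(x)=\frac{\pi s}{I},\qquad \frac{g'(x)}{x}\,dx=s\,d\pi,\qquad
h=\frac{xJ}{\pi I}>0 .
\]
This proves (1c), the positivity of $g'$, and the claims about (1b) and
$f$. The identities $\Pi=\pi$ and $K=\kappa(r)$ are immediate.

For every $p$ we have
$\gamma(\theta)-\beta(\theta)g=\frac x\pi\big(\frac{\theta^2}{2R}-r\big)$,
and $1/g'=q\pi+1/(\pi s)$. Completing the square in $\theta$, we find that
the bracket in \eqref{eq:HJB} equals $x$ times
\[
\frac{\rho-r}{\pi}+\sigma(1-\pi)\Sigma+\frac{J}{2\pi s}\Sigma^2
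+\frac{\big(\theta-\pi(\Sigma+R\sigma)\big)^2}{2R\pi}.
\]
As $J,s>0$, the minimum is
$(\rho-r)/\pi-\sigma^2\pi(1-\pi)^2s/(2J)$, which is zero by (A1). The
first-order conditions in $\theta$ and $\Sigma$ are \eqref{eq:FOC}, and
\begin{equation}\label{eq:minimizers}
\hat\Sigma=-\sigma\pi(1-\pi)s/J,\qquad \hat\Gamma=\sigma x(1-\pi)I/J .
\end{equation}
These functions, and hence $\hat\theta$, are smooth on the closed
interval.
\end{proof}

\section{Proof of the main theorem: verification}\label{sec:verify}

\begin{proposition}\label{pro:verify}
If there is an arc with spread $\Lambda$, then parts \textup{(2)} and
\textup{(3)} of Theorem \ref{thm:main} hold for the function $g$ of
Proposition \ref{pro:g}.
\end{proposition}

The proof occupies this section. We drop the hats from
$\hat\Sigma,\hat\theta,\hat\Gamma$ and evaluate $\alpha_q,\beta,\gamma$ at
the minimizers. In stochastic differentials, all coefficients are
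evaluated at $X$. They are bounded.

\subsection{The state process}
An SDE with Lipschitz coefficients, reflected in a compact interval, has a
unique strong solution \cite{Tan79}. This defines $X$. Let
$\sL\phi=\tot\Gamma^2\phi''+x\beta\phi'$.

\begin{lemma}\label{lem:L}
We have $\sL f=\alpha_q$ and $\sL g=\beta g-\gamma$ on $[\ux,\ox]$.
Moreover, $g'(X)\,d\Phi=0$.
\end{lemma}

\begin{proof}
Freeze $(\Sigma,\theta)$ at their values at an interior point. The bracket
in \eqref{eq:HJB} is then a nonnegative function of $x$ that vanishes at
that point. So its derivative vanishes there:
$\tot\Sigma^2(x/g')'-\beta g'=\alpha_q$. Since $g'=-xf'$ and
$\Sigma=\Gamma f'$, this says $\sL f=\alpha_q$. Next, by \eqref{eq:HJB},
\[
\sL g=-x\sL f-\tot\Gamma^2f'=-x\alpha_q+\tot\Sigma^2x/g'=\beta g-\gamma .
\]
Both identities extend to the endpoints by continuity.

The last claim is clear unless $g'(\ux)>0$, in which case
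$\upi=1<\pi_M$. Then $\Gamma=\Sigma=0$ and $\theta=R\sigma$ at $\ux$, by
\eqref{eq:minimizers} and \eqref{eq:FOC}. At this point $\sL f=\alpha_q$
reads $\beta g'=\mu-R\sigma^2>0$. So the drift $b$ of \eqref{eq:SDE}
satisfies $b(\ux)>0$. Write $\Gamma(x)=(x-\ux)\chi(x)$ with $\chi$
bounded, and let $Y=\sE(\chi(X)\cdot B)$. The process $W=(X-\ux)/Y$
satisfies $dW=(b\,dt+d\Phi)/Y$. It is continuous and of finite variation,
so $\mathbf 1_{\{W=0\}}\,dW=0$. On $\{X=\ux\}$, both $b\,dt$ and $d\Phi$
are nonnegative, and therefore both vanish.
\end{proof}

\subsection{The shadow market}
By Lemma \ref{lem:L}, $df(X)=(\alpha_q-q\theta\Sigma)\,dt+\Sigma\,dB$.
The definition of $\alpha_q$ then gives
\[
d\tS=\tS(\sigma+\Sigma)(\theta\,dt+dB).
\]
The function $e^f$ decreases from $1+\old$ at $\ux$ to $1-\uld$ at $\ox$.
Thus $\tS$ is a consistent price, and
$\xi(\hx)\ge\Liq_0(\eta_B,\eta_S)>0$.

Set $Z=\sE(-\theta\cdot B)$ and $M_t=e^{-\delta t/R}Z_t^{-q}$. Then
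$dM=M(-\beta\,dt+q\theta\,dB)$, and for smooth $\phi$,
\begin{equation}\label{eq:Ito}
d\big(M\phi(X)\big)=M\big[(\sL\phi-\beta\phi)\,dt
+(\Gamma\phi'+q\theta\phi)\,dB+\phi'\,d\Phi\big].
\end{equation}
Take $\phi=g$ and use Lemma \ref{lem:L}. If $p\ne0$, then
$\Gamma g'+q\theta g=qg(\theta-\Pi\Sigma)=p\sigma\Pi g$ by \eqref{eq:FOC}.
Hence $M/K(X)$ solves the linear equation
\begin{equation}\label{eq:linear}
dQ=Q(-K\,dt+p\sigma\Pi\,dB).
\end{equation}
It does so for $p=0$ as well, since it then equals $e^{-\delta t}/\delta$.
The process $Z\hV$ solves the same equation, because
$\Pi(\sigma+\Sigma)-\theta=p\sigma\Pi$. Therefore
\begin{equation}\label{eq:marginal}
Z\hV=\hc_0M/K(X),\qquad\text{that is,}\qquad
e^{-\delta t}U'(\hc_t)=U'(\hc_0)Z_t .
\end{equation}

The coefficients of \eqref{eq:linear} are bounded and $\min K>0$. So
\[
\EE\int_0^TZ_t\hc_t\,dt=\xi(\hx)-\EE[Z_T\hV_T],\qquad
0\le\EE[Z_T\hV_T]\le\xi(\hx)e^{-T\min K},
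\]
and $\EE\int_0^\infty Z_t\hc_t\,dt=\xi(\hx)$. For any $c\in\sC(\tS)$, with
$V$ as in \eqref{eq:V}, the process $ZV+\int_0^\cdot Zc\,dt$ is a
nonnegative local martingale. So
$\EE\int_0^\infty Z_tc_t\,dt\le\xi(\hx)$.

We now compute $\sU(\hc)$. For $p\ne0$, \eqref{eq:marginal} gives
$\sU(\hc)=\hc_0^{\,p-1}\xi(\hx)/p$. For $p=0$, it gives
\[
\log\hc_t=\log(\delta\xi(\hx))-\delta t+\int_0^t\theta\,dB
+\int_0^t\gamma\,dv,
\]
while \eqref{eq:Ito} with $\phi=g$ gives
$\EE\int_0^\infty e^{-\delta t}\gamma\,dt=g(\hx)$. In both cases,
$e^{-\delta t}U(\hc_t)$ is integrable and $\sU(\hc)$ is the right-hand side
of \eqref{eq:value}. By concavity,
\[
e^{-\delta t}U(c_t)\le e^{-\delta t}U(\hc_t)+U'(\hc_0)Z_t(c_t-\hc_t).
\]
Integrating, we get $\sU(c)\le\sU(\hc)$ for all $c\in\sC(\tS)$. Since
$\sC\subseteq\sC(\tS)$, it remains only to show that $\hc\in\sC$.

\subsection{Admissibility}
Take $\phi(x)=x$ in \eqref{eq:Ito} and use \eqref{eq:FOC}. This gives the
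first of the equations
\[
d(MX)=MX\big[(\sigma+\Sigma-\theta)\,dB+d\Phi/X\big],\qquad
d(Z\tS)=Z\tS(\sigma+\Sigma-\theta)\,dB .
\]
The ratio $\Pi/K$ is a constant multiple of $x$. So, by
\eqref{eq:marginal}, $Z\tS\hvp=\Pi Z\hV$ is a constant multiple of $MX$.
It follows that
\[
\hvp_t=\hvp_0\exp\Big(\int_0^t d\Phi/X\Big)>0 .
\]
Thus $\hvp$ has finite variation, increases only when $\tS=\oS$, and
decreases only when $\tS=\uS$. The same holds at time zero, by the choice
of $\hx$ and because $(\hvp_0-\eta_S)\tS_0=-\zeta(\hx)$. Integration by
parts in $\hvp^0=\hV-\hvp\tS$ gives $d\hvp^0=-\tS\,d\hvp-\hc\,dt$,
including at time zero. This is the equality in \eqref{eq:adm}.

Finally, $\hvp^0/(\hvp S)$ is the value at $\pi=\Pi(X)$ of
$e^f(1-\pi)/\pi$. The $\pi$-derivative of this function is
$-e^fJ/\pi^2<0$, so its minimum is at $\opi$. Hence
\[
\frac{\Liq_t(\hvp^0_t,\hvp_t)}{\hvp_tS_t}
\ge(1-\uld)\frac{1-\opi}{\opi}+(1-\uld)=\frac{1-\uld}{\opi}>0 .
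\]
The strategy \eqref{eq:opt} is admissible, and Proposition
\ref{pro:verify} is proved.\qed

\section{The idea of the existence proof}\label{sec:ideas}

It remains to find an arc with a given spread. Introduce the following
functions of $(\pi,r)$:
\[
\Delta=\rho(\pi)-r,\qquad
D=\tot\sigma^2\pi^2(1-\pi)^2-\pi(1-\pi)\Delta,\qquad
N=\frac{\pi^2\kappa(r)\Delta}{r}.
\]
Where $D\ne0$, (A1) says that $s=\Delta/D$ and $\pi r'/r=N/D$. An arc
starts on the rising side of the parabola $r=\rho(\pi)$ and climbs until
it meets the falling side. It may have to pass through the point
$P=(1,\rho(1))$, where $N=D=0$.

Below the parabola we replace $N/D$ by $N/\max(N,D)$, and above it by
zero. The new right-hand side lies in $[0,1]$ and is nonincreasing in $r$,
which is all that is needed to solve forward in $\pi$. Where the cap is
active, a solution moves along a ray through the origin. On such a ray,
$N-D$ has the sign of an affine function. This forces a capped solution to
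remain capped all the way back to the origin, and our solutions do not
come from there.

\section{An existence proof for the free-boundary problem}
\label{sec:exist}

Until Section \ref{sec:end}, we assume that $p\le0$ or $\mu<A$. Let
\[
\sO=\{(\pi,r):\pi>0,\ r>0,\ \kappa(r)\ge0\}.
\]
By our assumption, $\kappa(\rho(1))>0$ if $P\in\sO$.

\subsection{The capped equation}
On $\sO$, define
\[
F=\begin{cases}\Delta/\max(N,D),&\Delta>0,\\ 0,&\Delta\le0,\end{cases}
\qquad\text{and}\qquad H=\frac{\pi^2\kappa(r)}{r}F .
\]
Extend $H$ by zero to the rest of $(0,\infty)^2$.

\begin{lemma}\label{lem:field}
We have $D>0$ at the points of $\sO$ where $\kappa(r)=0$ and
$\Delta\ge0$. The function $F$ is well defined, locally bounded on $\sO$,
and continuous except at $P$. The function $H$ takes values in $[0,1]$, is
continuous except at $P$, and is nonincreasing in $r$.
\end{lemma}

\begin{proof}
Suppose that $\kappa(r)=0$ and $\Delta\ge0$. Then $p>0$ and
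$r=\delta/p>\rho(1)$, so $\pi\ne1$. For $\pi>1$, clearly $D>0$. For
$\pi<1$, the same follows from
\[
\tot\sigma^2\pi(1-\pi)-\Delta
=\delta/p-\pi\rho(1)+\tot p\sigma^2\pi(1-\pi)>0 .
\]
Also, $D>0$ if $\Delta=0$ and $\pi\ne1$, and $N>0$ if $\Delta>0$ and
$\kappa(r)>0$. So $\max(N,D)>0$ at all points of $\sO\setminus\{P\}$ with
$\Delta\ge0$. This gives the continuity statements. Near $P$, we have
$F\le r/(\pi^2\kappa(r))$, so $F$ is bounded there too.

Where $\Delta>0$ and $\kappa(r)>0$,
\[
\frac1H=\max\Big\{1,\ \frac{r}{\pi^2\kappa(r)}
\Big(\frac{\sigma^2\pi^2(1-\pi)^2}{2\Delta}-\pi(1-\pi)\Big)^{\!+}\Big\}.
\]
Both $r/\kappa(r)=R/(\delta/r-p)$ and $1/\Delta$ increase with $r$. So
$H$ is nonincreasing in $r$ on this set, and it vanishes for larger $r$.
\end{proof}

Put
\[
(\ell^*,C^*)=\begin{cases}
(\rho(\pi_M),\,0),&\text{if }p\le0\text{ or }\mu<G,\\
(\delta/p,\,C),&\text{otherwise.}\end{cases}
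\]
For $\ell\in(0,\ell^*]$, let $\upi=\upi(\ell)\le\pi_M$ be the smaller root
of $\rho=\ell$. Consider the problem
\begin{equation}\label{eq:capped}
\pi r'/r=H(\pi,r)\ \text{ a.e.\ on }(0,\infty),\qquad
r=\ell\ \text{ on }(0,\upi].
\end{equation}

\begin{lemma}\label{lem:flow}
Problem \eqref{eq:capped} has a unique locally absolutely continuous
solution $r_\ell$. It is nondecreasing in $\pi$ and in $\ell$. We have
$r_{\ell^*}\equiv\ell^*$, and $\kappa(r_\ell)>0$ if $\ell<\ell^*$. The
function $s_\ell=F(\cdot,r_\ell)$ is bounded, and
\[
L(\ell)=\int_0^\infty s_\ell\,d\pi
\]
is finite and continuous on $(0,\ell^*]$, with $L(\ell^*)=C^*$.
\end{lemma}

\begin{proof}
The constant $\ell$ solves the equation on $(0,\upi]$, where
$\Delta\le0$. Carath\'eodory's theorem \cite[Ch.~2, Thm.~1.1]{CL55} gives
an absolutely continuous solution of any initial-value problem whose
right-hand side is bounded, measurable, and continuous in the unknown for
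almost every value of the independent variable. In the variables
$(\log\pi,\log r)$, it yields a solution on $[\upi,\infty)$.

As $H$ is nonincreasing in $r$, the quantity $|\log r-\log\tilde r|$ is
nonincreasing for any two solutions. This gives uniqueness and
\[
0\le\log r_{\ell'}-\log r_\ell\le\log\ell'-\log\ell
\qquad\text{for }\ell\le\ell' .
\]
Since $H(\cdot,\ell^*)=0$, we get $r_{\ell^*}\equiv\ell^*$ and
$\ell\le r_\ell\le\ell^*$.

Fix $\ell_0>0$. For $\ell\ge\ell_0$, $s_\ell$ vanishes unless
$(\pi,r_\ell(\pi))$ lies in the compact set
$\{\ell_0\le r\le\min(\ell^*,\rho(\pi))\}\subset\sO$. So these $s_\ell$
have a common bound and a common compact support. They depend continuously
on $\ell$ at each $\pi\ne1$, and $L$ is continuous by dominated
convergence. The linear equation
$\kappa(r_\ell)'=-q\pi s_\ell\,\kappa(r_\ell)$ shows that
$\kappa(r_\ell)>0$ whenever $\kappa(\ell)>0$, hence for $\ell<\ell^*$.

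Finally, if $\ell^*=\rho(\pi_M)$, then $s_{\ell^*}=0$. If
$\ell^*=\delta/p$, then $N=0$ along $r_{\ell^*}$, and $L(\ell^*)$ is the
integral \eqref{eq:C}.
\end{proof}

\subsection{Removing the cap}

\begin{lemma}\label{lem:cap}
At every point of the graph of $r_\ell$ where $\Delta>0$, we have
$N\le D$, and hence $s_\ell=\Delta/D$.
\end{lemma}

\begin{proof}
For $\ell=\ell^*$ this follows from Lemma \ref{lem:field}. Let
$\ell<\ell^*$, and suppose that a point $(\pi_0,\psi\pi_0)$ of the graph
lies in the open set
\[
\sO_1=\{(\pi,r)\in(0,\infty)^2:\kappa(r)>0,\ \Delta>0,\ N>D\}.
\]
On the ray $r=\psi\pi$, with $j=2(\mu-\psi)/(R\sigma^2)$, we have
$\Delta=\tot R\sigma^2\pi(j-\pi)$ and
\[
N-D=\tot\sigma^2\pi^2
\big[(j-\pi)(R+\delta/\psi-\pi)-(1-\pi)^2\big].
\]
The bracket is \emph{affine} in $\pi$. It is nonpositive at $j$ and
positive at $\pi_0<j$. So it is positive on $(0,\pi_0]$, and $\sO_1$
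contains the whole segment $\{(\pi,\psi\pi):0<\pi\le\pi_0\}$.

In $\sO_1$ we have $H=1$, so $r_\ell/\pi$ is locally constant there. The
set of $\pi\in(0,\pi_0]$ with $r_\ell(\pi)=\psi\pi$ is therefore open as
well as closed, and equals $(0,\pi_0]$. This contradicts
$r_\ell\ge\ell>0$.
\end{proof}

\subsection{Smoothness}
We need the following form of l'H\^opital's rule. Compare
\cite[Lemma 6.8]{CSZ13}.

\begin{lemma}\label{lem:hopital}
On $(0,\varepsilon)$ or on $(-\varepsilon,0)$, let $v=O(y^{-2})$ solve
$y^2v'=\omega(y)-\nu(y)v$. Suppose that $\omega$ and $\nu$ are continuous,
with finite limits $\omega_0$ and $\nu_0>0$ at $0$. Then
$v\to\omega_0/\nu_0$ as $y\to0$.
\end{lemma}

\begin{proof}
Let $m>0$ solve $y^2m'=\nu m$. Then $(mv)'/m'=\omega/\nu$ near $0$. As
$y\uparrow0$, we have $m\to\infty$. As $y\downarrow0$, we have
$m=O(e^{-\nu_0/(2y)})$, so $m\to0$ and $mv\to0$. In either case,
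l'H\^opital's rule applies to $v=mv/m$.
\end{proof}

\begin{proposition}\label{pro:arc}
For each $\ell\in(0,\ell^*)$ there is $\opi\ge\pi_M>\upi$ such that
$s_\ell=0$ outside $[\upi,\opi]$ and, after $s_\ell(1)$ is redefined,
$(r_\ell,s_\ell)$ is an arc on $[\upi,\opi]$. Its spread is $L(\ell)$.
\end{proposition}

\begin{proof}
We omit the index $\ell$ and regard $\Delta,D,N$ as functions of $\pi$
along the graph. Note that $r$ is $C^1$ away from $\pi=1$.

\smallskip
\noindent\textbf{Step 1: the interval.} Where $\Delta<0$, $r$ is locally
constant. Since $\rho$ increases up to $\pi_M$, it follows that
$\Delta\ge0$ on $[\upi,\pi_M]$. At a zero of $\Delta$ in
$(\upi,\pi_M)\setminus\{1\}$ we would have $\Delta'=\rho'>0$, which is
impossible at a minimum. On $[\pi_M,\infty)$, $\Delta$ decreases strictly
to $-\infty$, and so has a unique zero $\opi$. Thus $\Delta>0$ on
$(\upi,\opi)\setminus\{1\}$, and $\Delta<0$ outside $[\upi,\opi]$.

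On $[\upi,\opi]\setminus\{1\}$ we have $D>0$ and $s=\Delta/D$. In the
interior this is Lemma \ref{lem:cap}, and at the endpoints it holds
because $\Delta=0$. Hence $r$ and $s$ are smooth on this set and satisfy
(A1). They satisfy (A2) because $H\le1$ and
$J=\sigma^2\pi^2(1-\pi)^2/(2D)$. Also $s>0$ at its interior points, and
$s=0$ at any endpoint other than $1$. We are done unless
$1\in[\upi,\opi]$, which we now assume.

\smallskip
\noindent\textbf{Step 2: the point $\pi=1$.} Put $y=\pi-1$ and
$w=\Delta/y^2$. As $s$ is bounded, $J\to1$ as $y\to0$, and (A1) shows that
$w$ is bounded. In particular $\Delta(1)=0$. In terms of $w$, (A1) becomes
\begin{equation}\label{eq:w}
s=\frac{w}{\pi(\tot\sigma^2\pi+yw)},\qquad
y^2w'=\Psi(y,w):=\rho'(\pi)-2yw
-\frac{\kappa(\rho(\pi)-y^2w)\,w}{\tot\sigma^2\pi+yw}.
\end{equation}
The function $\Psi$ is smooth near $\{0\}\times\R$. It satisfies
$\Psi(0,w)=\rho'(1)-\nu_0w$, where $\nu_0=2\kappa(\rho(1))/\sigma^2>0$. So
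$y^2w'=\rho'(1)+O(y)-\nu_0w$, and Lemma \ref{lem:hopital} gives
$w\to\rho'(1)/\nu_0$.

Let $n\ge1$, and suppose that $w,\dots,w^{(n-1)}$ have finite limits at
$0$. Differentiating $y^2w'=\Psi$ exactly $n-1$ times shows that
$w^{(n)}=O(y^{-2})$. One more differentiation gives
\[
y^2w^{(n+1)}=\Psi_n\big(y,w,\dots,w^{(n-1)}\big)
-\big(2ny-\partial_w\Psi(y,w)\big)w^{(n)},
\]
with $\Psi_n$ smooth. By Lemma \ref{lem:hopital}, $w^{(n)}$ has a finite
limit too. The limits are determined recursively, so they do not depend on
the side from which $0$ is approached. Hence $w$, $r$ and $s$ are smooth on
$[\upi,\opi]$, and $s(1)=\rho'(1)/\kappa(\rho(1))$. Conditions (A1) and
(A2) hold at $1$ by continuity, since $J(1)=1$.

If $\opi>1$, then $1<\pi_M$, because $\Delta>0$ on $[\pi_M,\opi)$. So
$s(1)>0$. If $\opi=1$, then $\rho'(1)\le0$, and $s\ge0$ forces $s(1)=0$.
This proves (A3).
\end{proof}

\subsection{The range of the spread}

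\begin{proposition}\label{pro:range}
The function $L$ is a decreasing bijection from $(0,\ell^*)$ onto
$(C^*,\infty)$.
\end{proposition}

\begin{proof}
Let $\ell<\ell'\le\ell^*$. By Lemma \ref{lem:cap}, wherever $\Delta>0$ on
a graph,
\[
\frac1s=\frac{\sigma^2\pi^2(1-\pi)^2}{2\Delta}-\pi(1-\pi).
\]
Since $r_\ell\le r_{\ell'}$, it follows that $s_\ell\ge s_{\ell'}$ a.e.
Also $s_\ell>0=s_{\ell'}$ on $(\upi(\ell),\upi(\ell'))$. So $L$ is strictly
decreasing. By Lemma \ref{lem:flow}, it remains to show that
$L(0+)=\infty$.

Let $\pi_1=\min(1,\pi_M)$, and take $\ell$ so small that $\upi<\pi_1$. On
$[\upi,\pi_1]$ we have $J\ge1$, so (A1) gives
$\rho-r\le\tot\sigma^2\pi^2s$. Therefore
\[
\big(\tot\sigma^2+\kappa(r)\big)s\ge\frac{\rho-r+\pi r'}{\pi^2}
=\frac\mu\pi-\tot R\sigma^2+\Big(\frac r\pi\Big)' .
\]
Integrate, and use $r>0$ and $r(\upi)/\upi=\rho(\upi)/\upi\le\mu$:
\[
\Big(\tot\sigma^2+\max_{[0,\ell^*]}\kappa\Big)L(\ell)
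\ge\mu\log\frac{\pi_1}{\upi}-\tot R\sigma^2-\mu .
\]
As $\ell\downarrow0$, we have $\upi\downarrow0$, so the right-hand side
tends to infinity.
\end{proof}

\subsection{Proof of Theorems \ref{thm:wp} and \ref{thm:main}}
\label{sec:end}
Condition (2) of Theorem \ref{thm:wp} says exactly that the standing
assumption of this section holds and that $\Lambda>C^*$. In that case,
Propositions \ref{pro:arc} and \ref{pro:range} give an arc with spread
$\Lambda$. It has $\upi=1$ only if $\pi_M>1$ and $\Lambda=L(\rho(1))$.
Propositions \ref{pro:g} and \ref{pro:verify} now prove Theorem
\ref{thm:main}. In particular, $u$ is finite.

Suppose that (2) fails, so that $0<p<1$. There are two possibilities.

\smallskip
\noindent\emph{The case $\mu\ge A$.} By strict solvency, a trade at time
zero leads to nonnegative cash and some number $\varepsilon>0$ of shares.
For $\nu>0$, hold $\vp_t=\varepsilon e^{-\nu t}$ shares and consume the
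proceeds $c_t=\nu\vp_t\uS_t$. Since
$e^{-\delta t}\,\EE S_t^p=S_0^pe^{p(\mu-A)t}\ge S_0^p$, we get
\[
u\ge p^{-2}(\varepsilon\uS_0)^p\,\nu^{p-1}\to\infty
\qquad\text{as }\nu\downarrow0 .
\]

\smallskip
\noindent\emph{The case $G\le\mu<A$ and $\Lambda\le C$.} For
$\ell<\ell^*=\delta/p$ we have $L(\ell)>C\ge\Lambda$. Widen the spread to
$L(\ell)$, by raising the ask price if $\eta_S\ge0$ and by lowering the bid
price otherwise. This leaves $\Liq_0(\eta_B,\eta_S)$ unchanged. It cannot
increase the value, because the same trades and consumption are admissible
at the original prices. Apply Proposition \ref{pro:verify} to the wider
spread. Since $|g|=1/\kappa(r_\ell)\ge1/\kappa(\ell)$, formula
\eqref{eq:value} gives
\[
u\ge\tfrac1p\Liq_0(\eta_B,\eta_S)^p\,\kappa(\ell)^{p-1}\to\infty
\qquad\text{as }\ell\uparrow\delta/p .
\]
This completes the proof of both theorems.\qed

\subsection{The threshold}
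We close by checking that \eqref{eq:C} agrees with the expression in
\cite{CSZ13}. Let
\begin{gather*}
a(k)=2p\delta(1+k),\qquad
b(k)=\big(2\delta+pR(2\mu-\sigma^2)\big)k+2pR\mu,\\
c(k)=R\big(2\mu+(p^2-1)\sigma^2\big)k+R^3\sigma^2 .
\end{gather*}
Let $l_d(k)\le l_u(k)$ be the roots of $a(k)l^2-b(k)l+c(k)=0$.

\begin{proposition}\label{pro:C}
If $0<p<1$ and $G\le\mu<A$, then
\[
C=\int_0^{k_*}k\Big(\frac{l_u'(k)}{k-l_u(k)}
-\frac{l_d'(k)}{k-l_d(k)}\Big)dk,\qquad
k_*=\frac{R(\mu-G)}{A-\mu+p(\mu-G)} .
\]
\end{proposition}

\begin{proof}
Both sides vanish if $\mu=G$, so let $\mu>G$. On $[\pi_-,\pi_+]$, take
$r=\delta/p$ and $s=\Delta/D$. Substitute
\[
l=\frac1{q\pi},\qquad k=\frac{\pi s}{1+q\pi^2s}.
\]
In the interior, $1/k-1/l=1/(\pi s)$. This relation has two consequences.
First, $s\,d\pi=k\,dl/(k-l)$. Second, inserting $s=\Delta/D$ and clearing
denominators,
\[
0=k\sigma^2\pi(1-\pi)^2-2\Delta\,(1+k-k\pi/R)
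=\frac{a(k)l^2-b(k)l+c(k)}{p^2l^2}.
\]
So the continuous function $k(\pi)$, which is zero at $\pi_\pm$ and
positive in between, takes no value more than twice. It therefore
increases strictly to its maximum and then decreases strictly. On the two
branches, $l=l_u(k)$ and $l=l_d(k)$ respectively. The branches meet at the
maximum, which is thus the smallest positive zero of
\[
b^2-4ac=4p^2\big[(Ak-R\mu(1+k))^2-G^2(R-pk)^2\big].
\]
The zeros are $R(\mu\pm G)/(A-\mu+p(\mu\pm G))$, and the smaller one is
$k_*$. Integrating $s\,d\pi$ over the two branches gives the formula.
\end{proof}

\end{document}
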